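# When do the two smoothing parameter selectors for penalized splines agree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing parameter of a penalized spline is usually chosen by Mallows' $C_p$ or by restricted maximum likelihood. This article determines the fixed regression functions for which the two choices agree asymptotically. The penalty order $q$ is fixed, the design is regular, the number of knots grows fast enough, and the function satisfies a weak sampling condition and is not a polynomial of degree below $q$. Agreement is equivalent to asymptotic optimality of the likelihood selector, and also to asymptotic optimality of the best penalized spline among all monotone filters of its basis. It occurs exactly when the $K$-functional of the regression function varies regularly with index $1-1/(2q)$. For cubic splines this includes functions with kinks and excludes all functions of finite penalty. A lower bound for the inefficiency of the likelihood selector is also obtained. It depends only on $q$ and the Sobolev smoothness, and it is attained under regular variation.

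*Keywords:* Asymptotic optimality; Mallows' $C_p$; Maximum likelihood; Regular variation.

## 1 Introduction

How the two standard smoothing parameter selectors compare depends on what is assumed about the regression function $f$. If $f$ is drawn from the integrated Wiener process that corresponds to a penalty of order $q$, then $C_p$ and the likelihood estimate the same quantity (Wahba, 1985; Stein, 1990; Kou, 2003). If $f$ is fixed, then $C_p$ is asymptotically optimal (Li, 1986), whereas the likelihood undersmooths functions that are smoother than the Sobolev space $W^q$ requires (Wahba, 1985; Lukas, 1995). Krivobokova (2013) developed both frameworks for penalized splines.

For rougher fixed functions, the likelihood selector has been studied by Szabó et al. (2013), Sniekers and van der Vaart (2015) and Serra and Krivobokova (2017). It attains minimax rates over a whole range of smoothness classes. Rates, however, do not tell whether its loss at a given function is asymptotically as small as that of $C_p$.

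Krivobokova (2013, Section 5) proposed to choose $q$ so that the two selectors are as close as possible. The proposal raises two questions that appear not to have been studied. For exactly which fixed functions do the selectors agree, and what does agreement say about the fit?

Both questions are answered here, under assumptions (A1)–(A3) below. The selectors agree if and only if the Cesàro means of the squared coefficients of $f$, standardized by their variances in the stochastic framework, vary slowly. This is also necessary and sufficient for the penalty itself to be optimal, in the sense that no other monotone shrinkage of the coefficients does asymptotically better. Thus the likelihood either fails to find the best penalized spline or finds the best monotone smoother. In addition, an explicit lower bound for its inefficiency is proved.

For coefficients that follow an exact power law, the limiting inefficiency is a direct calculation. The main contributions are the converse statements and the lower bound, which need no self-similarity or tail condition. For general $f$ the likelihood can have several maxima, and its global maximizer can skip whole ranges of smoothing parameters as the sample size grows.

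Section 2 fixes the setting and Section 3 states the main results. Examples follow in Section 4, and consequences for the penalty order in Section 5. All proofs are in the Appendix.

## 2 Penalized splines

Let $Y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, where the errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment. Fix $q\in\mathbb N$ and write
$$a=\frac1{2q},\qquad J(g,w)=\int_0^1g^{(q)}w^{(q)}dx,\qquad J(g)=J(g,g).$$
Let $\mathcal S$ be the space of splines of degree $2q-1$ with $k$ equidistant inner knots, and $N=k+2q$ its dimension. The penalized spline minimizes $n^{-1}\sum_i\{Y_i-w(x_i)\}^2+\lambda J(w)$ over $w\in\mathcal S$. Its fitted values are $S_\lambda Y$, where
$$S_\lambda=\sum_{j=1}^Ns_j\phi_j\phi_j^t,\qquad s_j=\frac1{1+\lambda\eta_j},\qquad 0=\eta_1=\dots=\eta_q<\eta_{q+1}\le\dots\le\eta_N,$$
and $\phi_j\in\mathbb R^n$ are the orthonormal Demmler–Reinsch vectors.

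Let $\rho$ be a continuous positive density on $[0,1]$ with quantile function $Q$. The norm and inner product of $L^2(\rho\,dx)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, while $|\cdot|$ is the Euclidean norm. The form $J$ on $W^q[0,1]$ has orthonormal eigenfunctions $\psi_j$ in $L^2(\rho\,dx)$, with nondecreasing eigenvalues $\gamma_j$, of which the first $q$ vanish. They satisfy Weyl's law (Birman and Solomjak, 1980),
$$\#\{j:\gamma_j\le t\}\sim c_\rho t^a\quad(t\to\infty),\qquad c_\rho=\pi^{-1}\int_0^1\rho^a\,dx.\tag{1}$$

With $\theta_j=\langle f,\psi_j\rangle$, the (squared) $K$-functional of $f$ is
$$K(\lambda)=\min_{g\in W^q}\{\|f-g\|^2+\lambda J(g)\}=\sum_j\theta_j^2\frac{\lambda\gamma_j}{1+\lambda\gamma_j}.$$
Denote the minimizer by $g_\lambda$. The squared bias is $B(\lambda)=\|f-g_\lambda\|^2=K(\lambda)-\lambda K'(\lambda)$. Both $K$ and $B$ are nondecreasing, and $K$ is concave. Put
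$$\beta=q\,\sup\{r\in[0,1]:K(\lambda)=O(\lambda^r)\text{ as }\lambda\to0\}.$$
By real interpolation, $\beta=\sup\{b\le q:f\in W^b\}$, the Sobolev smoothness of $f$ truncated at $q$.

Three assumptions are used.

**(A1)** $x_i=Q\{(2i-1)/(2n)\}$.

**(A2)** The function $f$ is bounded and is not almost everywhere equal to a polynomial of degree below $q$. Moreover, $\|f-\bar f\|^2=O(n^{-1}\log n)$, where $\bar f$ is the step function equal to $f(x_i)$ between $Q\{(i-1)/n\}$ and $Q(i/n)$.

**(A3)** $k\asymp n^\nu$ with $1/(2\beta+1)<\nu<1$. In particular, $\beta>0$.

The sampling condition in (A2) holds for functions of bounded variation, for $f\in W^b$ with $b>1/2$, and for almost all Wiener paths. For $\beta=q-1/2$, (A3) is the knot condition of Krivobokova (2013). The range of $\lambda$ is not restricted.

A positive function $G$ *varies regularly* with index $b$, at zero or at infinity, if $G(xt)/G(t)\to x^b$ for all $x>0$ as $t$ tends to that point.

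## 3 Comparison of the selectors

### 3.1 Two criteria and their deterministic versions

Let $\hat\lambda_f$ and $\hat\lambda_r$ be global minimizers over $\lambda>0$ of
$$C_p(\lambda)=n^{-1}|(I-S_\lambda)Y|^2\{1+2\operatorname{tr}(S_\lambda)/n\}$$
and
$$(n-q)\log Y^t(I-S_\lambda)Y+\Delta(\lambda),\qquad\Delta(\lambda)=-\sum_{j>q}\log(1-s_j),$$
respectively. Up to a constant, the second criterion is minus twice the profile restricted log-likelihood. Both minimizers exist with probability tending to one.

The class of *monotone filters* is
$$\mathcal H=\Big\{\sum_{j=1}^Nh_j\phi_j\phi_j^t:\ 1\ge h_1\ge\dots\ge h_N\ge0\Big\}.$$
With $\mathbf f=\{f(x_i)\}_{i=1}^n$, the loss of a filter is $A_n(H)=n^{-1}|HY-\mathbf f|^2$, and $A_n(\lambda)=A_n(S_\lambda)$. The *inefficiency* of the likelihood selector is
$$\mathcal I(f)=\inf\Big\{c:\ P\big(A_n(\hat\lambda_r)\le c\inf_{\lambda>0}A_n(\lambda)\big)\to1\Big\},\qquad\inf\emptyset=\infty .$$

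Let $\kappa=c_\rho(1-a)\pi a/\sin(\pi a)$ and $\tau_n=\kappa\sigma^2/n$. Lemma 3 shows that $\hat\lambda_f$ and $\hat\lambda_r$ nearly minimize, respectively,
$$R_\tau(\lambda)=B(\lambda)+\tau\lambda^{-a}\qquad\text{and}\qquad L_\tau(\lambda)=K(\lambda)+\tau\lambda^{-a}/a$$
at $\tau=\tau_n$. Their infima over $\lambda$ are denoted by $R^*(\tau)$ and $L^*(\tau)$. The two functions are linked by
$$R_\tau(\lambda)=K(\lambda)-\lambda L_\tau'(\lambda).\tag{2}$$
Hence, at the smoothing parameter that the likelihood aims for, the risk equals the $K$-functional.

### 3.2 A lower bound for the inefficiency

Define
$$\Phi_q(\beta)=\frac{2q}{2\beta+1}\,\{2(q-\beta)\}^{-1/(2\beta+1)}\quad(0<\beta<q),\qquad\Phi_q(q)=\infty .$$

**Theorem 1** *Under (A1)–(A3),*
$$\mathcal I(f)\ge\Phi_q(\beta).$$
*If $K$ varies regularly at zero, then equality holds, and*
$$\frac{A_n(\hat\lambda_r)}{\inf_\lambda A_n(\lambda)}\xrightarrow{P}\Phi_q(\beta),\qquad\frac{\hat\lambda_f}{\hat\lambda_r}\xrightarrow{P}\{2(q-\beta)\}^{-2q/(2\beta+1)}.$$
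*Both limits are infinite for $\beta=q$.*

With $r=\beta/q$, elementary calculus gives
$$1/\Phi_q(\beta)=\inf_{x>0}\{(1-r)x^r+rx^{-a}\}.\tag{3}$$
For $r<1$ the unique minimizer is $x=\{a/(1-r)\}^{1/(r+a)}$, while the value at $x=1$ is one. Therefore $\Phi_q(\beta)>1$ unless $\beta=q-1/2$.

If $f\in W^q$, then $K(\lambda)\sim\lambda J(f)$. The loss ratio thus diverges on all of $W^q$, apart from the polynomials excluded in (A2), without any additional smoothness.

### 3.3 Agreement

The condition $\beta=q-1/2$ is necessary for optimality. The next theorem gives the exact condition.

**Theorem 2** *Under (A1)–(A3), the following statements are equivalent.*

*(i) $\hat\lambda_r/\hat\lambda_f\xrightarrow{P}1$.*

*(ii) $A_n(\hat\lambda_r)/\inf_\lambda A_n(\lambda)\xrightarrow{P}1$.*

*(iii) $\inf_\lambda A_n(\lambda)/\inf_{H\in\mathcal H}A_n(H)\xrightarrow{P}1$.*

*(iv) $K$ varies regularly at zero with index $1-1/(2q)$.*

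*(v) $t\mapsto\sum_{j\le t}\gamma_j\theta_j^2$ varies regularly at infinity with index one.*

Statement (i) concerns two observable numbers. Statement (iii) involves neither selector, and compares the spline family with an oracle that sets $N$ shrinkage factors knowing both $f$ and the errors. By their equivalence, asymptotic agreement of the selectors certifies that the penalty is the right one for $f$.

## 4 Examples

**Theorem 3**

*(a) Let $f$ be piecewise in $W^q$, with finitely many pieces. Suppose that the lowest derivative with a jump is $f^{(m-1)}$, where $1\le m\le q$. Then $K(\lambda)\sim c\lambda^{(2m-1)/(2q)}$ for some $c>0$. In particular, $\beta=m-1/2$, and (iv) holds if and only if $m=q$.*

*(b) Condition (v) holds for almost every path of $\int_0^1(x-t)_+^{q-1}dW(t)/(q-1)!$, where $W$ is a Wiener process.*

*(c) Let $\rho\equiv1$, and let $f\in L^2$ belong to $W^q$ near both endpoints. Then (iv) holds if and only if $f\in W^{q-1}$ and*
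$$\Omega(h)=\int_0^{1-h}\{f^{(q-1)}(x+h)-f^{(q-1)}(x)\}^2dx$$
*varies regularly at zero with index one.*

Part (b) recovers the agreement known from the stochastic framework, now path by path. Part (c) identifies the only property of those paths that matters: the averaged quadratic variation $\Omega(h)/h$ must vary slowly. A single jump of $f^{(q-1)}$ is enough. For example, the cubic spline tuned by likelihood is asymptotically optimal for $f(x)=|x-1/2|$ and infinitely inefficient for $f(x)=(x-1/2)^2$. Quadratic variation plays a related role in noise-free interpolation with a Brownian prior (Naslidnyk et al., 2023).

## 5 Choice of the penalty order

Theorems 1 and 2 limit what can be achieved by varying $q$. For a given $f$, at most one order makes the selectors agree, and none does unless the Sobolev smoothness of $f$ lies in $\{1/2,3/2,\dots\}$. A large order also has a cost, since $\Phi_q(\beta)$ grows like $q^{2\beta/(2\beta+1)}$. Table 1 gives the exact limits for piecewise smooth functions.

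| Lowest derivative with a jump | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=6$ |
|---|---|---|---|---|---|
| $f$ | 1 | 1.155 | 1.342 | 1.512 | 1.809 |
| $f'$ | $\infty$ | 1 | 1.140 | 1.337 | 1.732 |
| $f''$ | $\infty$ | $\infty$ | 1 | 1.110 | 1.446 |

Table 1: Limit of $A_n(\hat\lambda_r)/\inf_\lambda A_n(\lambda)$.

For such functions, matching the selectors does work. Let $f$ be as in Theorem 3(a) for a fixed maximal order $\bar q$, and assume (A1) and $k\asymp n^\nu$ with $1/2<\nu<1$. As a simple variant of the rule of Krivobokova (2013), let $\hat q$ minimize $|\log(\hat\lambda_f/\hat\lambda_r)|$ over $q\le\bar q$. By Theorems 1 and 3(a), the ratio tends to infinity for $q<m$ and to $\{2(q-m)+1\}^{-q/m}$ for $q\ge m$. Hence $P(\hat q=m)\to1$, and the resulting fit is asymptotically optimal among the monotone filters of the basis of order $m$.

## 6 Conclusion

Under (A1)–(A3), the two selectors agree at a fixed function exactly when its coefficients decay, on average and up to a slowly varying factor, as the stochastic framework prescribes. In that case both give the asymptotically best monotone filter. Otherwise neither does, and the likelihood is suboptimal even within the spline family. These are first-order statements for fixed $f$ and $q$. They leave room for the finite-sample advantage that the likelihood gains from its smaller variance.

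## Appendix. Technical details

### A.1 Preliminaries

Assumptions (A1)–(A3) hold throughout, except in the proof of Theorem 3. Generic positive constants are denoted by $c$ and $C$.

For $\lambda\le1$ one has $K(\lambda)\ge c\lambda$ and $B(\lambda)\ge c\lambda^2$. Hence $R^*(\tau)\ge c\tau^{2/(2+a)}$ for small $\tau$. Also $R_\tau\le L_\tau$, and $L^*(\tau)=O(\tau^{r/(r+a)})$ for $0<r<\beta/q$. By (A3), for large $n$,
$$n^c\le nR^*(\tau_n)\le nL^*(\tau_n)\le kn^{-c}.\tag{4}$$
The series for $B$ gives
$$R_\tau(x\lambda)\le\max(x^2,x^{-a})R_\tau(\lambda).\tag{5}$$

Let $R_n(H)=\mathrm EA_n(H)=n^{-1}\{|(I-H)\mathbf f|^2+\sigma^2\operatorname{tr}H^2\}$ and $R_n(\lambda)=R_n(S_\lambda)$. Define
$$K_n(\lambda)=n^{-1}\mathbf f^t(I-S_\lambda)\mathbf f,\qquad L_n(\lambda)=K_n(\lambda)+\sigma^2n^{-1}\{\Delta(\lambda)-\operatorname{tr}S_\lambda+q\}.$$
Let $g_{n,\lambda}$ be the penalized spline fitted to $\mathbf f$, and put $\Lambda_n=[(k^{-1}\log n)^{2q},\,1/\log n]$. A bar denotes the step function formed as in (A2).

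**Lemma 1** *Uniformly in $\lambda\in\Lambda_n$, and for each fixed $u>0$,*
$$\#\{j:\lambda\eta_j\le u\}\sim c_\rho\Big(\frac u\lambda\Big)^a,\quad\operatorname{tr}S_\lambda\sim\frac{\kappa\lambda^{-a}}{1-a},\quad\operatorname{tr}S_\lambda^2\sim\kappa\lambda^{-a},\quad\Delta(\lambda)\sim\frac{\kappa\lambda^{-a}}{a(1-a)},\tag{6}$$
$$\|(\bar f-\bar g_{n,\lambda})-(f-g_\lambda)\|^2+\lambda J(g_{n,\lambda}-g_\lambda)=o\{R_{\tau_n}(\lambda)\}.\tag{7}$$
*Consequently $R_n\sim R_{\tau_n}$, $L_n\sim L_{\tau_n}$ and $K_n=K+o(L_{\tau_n})$ on $\Lambda_n$. Outside $\Lambda_n$, each of $R_n,L_n,R_{\tau_n},L_{\tau_n}$ is at least $ck/(n\log n)$. For large $n$ and all $\lambda>0$, $R_n\le3L_n$ and $\operatorname{tr}S_\lambda\le C\log n\,\operatorname{tr}S_\lambda^2$.*

**Proof of Lemma 1**

For $w\in\mathcal S$, integration over each design cell and Markov's inequality on each knot interval give
$$\|w-\bar w\|\le Cn^{-1}\|w'\|\le C(k/n)\|w\|.\tag{8}$$
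There is a linear map $g\mapsto\tilde g$ from $W^{2q}$ to $\mathcal S$ with
$$\|g-\tilde g\|+k^{-q}J(g-\tilde g)^{1/2}\le Ck^{-2q}\|g^{(2q)}\|\tag{9}$$
(Schumaker, 2007, Section 6.4).

By (8) and the min-max principle, $\eta_j\ge(1-Ck/n)\gamma_j$ for all $j\le N$. On the span of $\psi_1,\dots,\psi_j$ one has $\|g^{(2q)}\|\le C\gamma_j\|g\|$. Using the image of this span under $g\mapsto\tilde g$ as a test space gives $\eta_j\le\{1+o(1)\}\gamma_j$, uniformly for $j=O(k/\log n)$. With (1), this proves the first relation in (6).

Let $\varphi(u)$ be $(1+u)^{-1}$, $(1+u)^{-2}$ or $\log(1+1/u)$. Since $\eta_j\ge cj^{2q}$ for $j>q$, dominated convergence gives $\sum_{j>q}\varphi(\lambda\eta_j)\sim c_\rho\lambda^{-a}\int_0^\infty\varphi(y^{2q})dy$. The three integrals are $\pi a/\sin(\pi a)$ multiplied by $1$, $1-a$ and $1/a$. This proves (6).

For (7), write $g=g_\lambda$ and $B=B(\lambda)$. The Euler equation $\langle f-g,w\rangle=\lambda J(g,w)$ implies $\|g^{(2q)}\|\le CB^{1/2}/\lambda$. Since $\lambda k^{2q}\to\infty$, (9) yields
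$$\|g-\tilde g\|^2+\lambda J(g-\tilde g)=o(B).$$
By (8) and the interpolation inequality $\lambda^a\|\tilde g'\|\le C\{\|\tilde g\|^2+\lambda J(\tilde g)\}^{1/2}$,
$$\|\tilde g-\bar{\tilde g}\|^2=O(\lambda^{-2a}n^{-2})=o(\lambda^{-a}/n).$$
For $w=g_{n,\lambda}-\tilde g$, subtraction of the discrete and continuous Euler equations gives
$$\|\bar w\|^2+\lambda J(w)=\langle(\bar f-\bar{\tilde g})-(f-g),\bar w\rangle+\langle f-g,\bar w-w\rangle+\lambda J(g-\tilde g,w).$$
By (A2) and (4), $\|f-\bar f\|^2=o\{R^*(\tau_n)\}$. The Cauchy–Schwarz inequality and (8) therefore show that $\|\bar w\|^2+\lambda J(w)=o\{R_{\tau_n}(\lambda)\}$, and (7) follows. Its consequences follow from $K_n=\|\bar f-\bar g_{n,\lambda}\|^2+\lambda J(g_{n,\lambda})$ and (6).

The squared bias increases with $\lambda$ and the traces decrease. Comparison with the endpoints of $\Lambda_n$ gives the lower bounds for $R_n$ and $R_{\tau_n}$. Together with $q\le\operatorname{tr}S_\lambda^2\le\operatorname{tr}S_\lambda\le N$, it also gives the trace inequality. Finally, $-\log(1-s)-s\ge s^2/2$ implies $R_n\le2L_n+q\sigma^2/n$, and $\inf_\lambda nR_n\to\infty$. □

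The next lemma is a finite-moment version of the uniform bounds for ordered smoothers of Kneip (1994).

**Lemma 2** *There are random variables $\zeta_n=O_p(\log^3n)$ such that, for all $H\in\mathcal H$,*
$$|\epsilon^t(I-H)\mathbf f|+|\epsilon^tH\epsilon-\sigma^2\operatorname{tr}H|+n|A_n(H)-R_n(H)|\le\zeta_n\{1+nR_n(H)\}^{1/2}.$$

**Proof of Lemma 2**

Let $P_m$ project onto $\phi_1,\dots,\phi_m$. Put $T_m=|(I-P_m)\mathbf f|^2\le Cn$, $U_m=\epsilon^t(I-P_m)\mathbf f$ and $V_m=\epsilon^tP_m\epsilon-\sigma^2m$. Then $\mathrm EU_m^2=\sigma^2T_m$, $\mathrm E(U_m-U_l)^2=\sigma^2|T_m-T_l|$ and $\mathrm E(V_m-V_l)^2\le C|m-l|$.

The Rademacher–Menshov inequality (Serfling, 1970, Theorem A) states that $\mathrm E\max_{m\le M}Z_m^2\le(\log_22M)^2(v_M-v_0)$ whenever $Z_0=0$ and $\mathrm E(Z_m-Z_l)^2\le v_m-v_l$ for $l\le m$. Apply it to $U_m$ on $\{m:T_m\le2^i\}$, in reverse order, and to $V_m$ on $\{m\le2^i\}$. Summation over $i\le C\log n$ gives
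$$\max_m\Big(\frac{U_m^2}{1+T_m}+\frac{V_m^2}{1+m}\Big)=O_p(\log^3n).$$

Now $H=\int_0^1P_{m(u)}du$ with $m(u)=\#\{j:h_j>u\}$, and
$$u^2m(u)\le\operatorname{tr}H^2,\qquad(1-u)^2T_{m(u)}\le|(I-H)\mathbf f|^2 .$$
The bounds for the first two terms follow from $\int_0^1\min(z/u,\,Cn^{1/2})du\le C(1+z)\log n$.

The filter $H_2=2H-H^2$ belongs to $\mathcal H$ and satisfies $R_n(H_2)\le4R_n(H)$. Since $H^2=2H-H_2$ and $H(I-H)=(I-H)-(I-H_2)$, expansion of $nA_n(H)=|H\epsilon-(I-H)\mathbf f|^2$ bounds the third term. □

Reductions of the following kind appear, for Gaussian errors of known variance, in Sniekers and van der Vaart (2015).

**Lemma 3** *With probability tending to one, $\hat\lambda_f$ and $\hat\lambda_r$ exist and lie in $\Lambda_n$. Moreover, $A_n/R_{\tau_n}\xrightarrow{P}1$ uniformly on $\Lambda_n$, and*
$$\frac{\inf_\lambda A_n(\lambda)}{R^*(\tau_n)}\xrightarrow{P}1,\qquad\frac{R_{\tau_n}(\hat\lambda_f)}{R^*(\tau_n)}\xrightarrow{P}1,\qquad\frac{L_{\tau_n}(\hat\lambda_r)}{L^*(\tau_n)}\xrightarrow{P}1.$$

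**Proof of Lemma 3**

All remainders below are uniform in $\lambda$. By Lemma 1 and (4), $nR_n(\lambda)\ge n^c$ for all $\lambda$. The statements about $A_n$ thus follow from Lemma 2.

Lemma 2, applied to $2S_\lambda-S_\lambda^2$, gives
$$|(I-S_\lambda)Y|^2=|\epsilon|^2+nR_n\{1+o_p(1)\}-2\sigma^2\operatorname{tr}S_\lambda .$$
Hence $nC_p=|\epsilon|^2+nR_n\{1+o_p(1)\}+O_p(n^{-1/2}+k/n)\operatorname{tr}S_\lambda$. The last term is $o_p(nR_n)$ by the trace inequality. With Lemma 1 and (4), this proves the claims about $\hat\lambda_f$.

Let $D=Y^t(I-S_\lambda)Y-|\epsilon|^2=nK_n+2\epsilon^t(I-S_\lambda)\mathbf f-\epsilon^tS_\lambda\epsilon$. Lemma 2, together with $R_n\le 3L_n$ and $nK_n\ge|(I-S_\lambda)\mathbf f|^2$, gives
$$D+\sigma^2\Delta=nL_n\{1+o_p(1)\},\qquad D\ge-O_p(k).$$
Up to a term free of $\lambda$, the likelihood criterion is $\ell=(n-q)\log(1+D/|\epsilon|^2)+\Delta$. Put $\delta_n=(k/n)^{1/2}$.

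Where $L_n\le\delta_n$, one has $D=O_p(n\delta_n)$, and also $D=O_p(nL_n\log n)$ by the trace inequality. On this set
$$\sigma^2\ell=D\{1+O_p(\delta_n)\}+\sigma^2\Delta=nL_n\{1+o_p(1)\}.$$
With probability tending to one, wherever $L_n>\delta_n$, one of $D$ and $\sigma^2\Delta$ exceeds $n\delta_n/4$. Since $\Delta\ge0$ and $D\ge-O_p(k)$, it follows that $\ell\ge cn\delta_n$ there. This is of larger order than $nL^*(\tau_n)$. Lemma 1 and (4) now give the claims about $\hat\lambda_r$. □

### A.2 Proofs

For small $\tau$ the minimizers of $L_\tau$ form a nonempty compact set. Its extreme points $\mu_-(\tau)\le\mu_+(\tau)$ tend to zero with $\tau$. Minimizers of $R_\tau$ likewise exist and tend to zero. Every minimizer $\mu$ of $L_\tau$ satisfies
$$\tau\mu^{-a}=\mu K'(\mu)\le K(\mu),\qquad K(\mu)\le L^*(\tau)\le(2q+1)K(\mu).\tag{10}$$

**Lemma 4** $\ \limsup_{\tau\to0}K\{\mu_+(\tau)\}/R^*(\tau)\le\mathcal I(f)$.

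**Proof of Lemma 4**

Let $\mathcal I(f)<M<\infty$. By Lemma 3 there are deterministic $\lambda_n$ with
$$L_{\tau_n}(\lambda_n)=(1+\delta_n)L^*(\tau_n),\quad\delta_n\to0,\qquad R_{\tau_n}(\lambda_n)\le\{M+o(1)\}R^*(\tau_n).$$
The first two derivatives of $L_\tau$ with respect to $\log\lambda$ are bounded in modulus by $L_\tau$. A Taylor step of length $\delta_n^{1/2}$ therefore shows that $|\lambda_nL'_{\tau_n}(\lambda_n)|\le C\delta_n^{1/2}L^*(\tau_n)$. By (2),
$$K(\lambda_n)\le MR^*(\tau_n)+o\{L^*(\tau_n)\}.$$

Fix $y_0>1$. As $\tau\to0$, choose $n$ so that $y=\tau_n/\tau\to y_0$, and let $\mu=\mu_+(\tau)$. Add the inequalities
$$yL_\tau(\mu)\le yL_\tau(\lambda_n),\qquad L_{y\tau}(\lambda_n)\le L_{y\tau}(\mu)+o\{L^*(\tau)\}.$$
The terms in $\mu^{-a}$ and $\lambda_n^{-a}$ cancel, which leaves $K(\mu)\le K(\lambda_n)+o\{L^*(\tau)\}$. Since $R^*(y\tau)\le yR^*(\tau)$, (10) gives $K(\mu)\le MyR^*(\tau)+o\{K(\mu)\}$. Let $y_0\downarrow1$ and $M\downarrow\mathcal I(f)$. □

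The next lemma fills the ranges that the likelihood skips. The function $G$ is the convex minorant of $K$ in the variable $v=\lambda^{-a}/a$.

**Lemma 5** *There are $\lambda_0>0$ and a $C^1$ function $G$ on $(0,\lambda_0]$, with $0<G\le K$, that has the following properties.*

*(a) The function $\tau(\lambda)=\lambda^{1+a}G'(\lambda)$ is positive and nondecreasing, and $\tau(0+)=0$. Its level sets are the intervals $[\mu_-(\tau),\mu_+(\tau)]$, and $G=K$ at their endpoints.*

*(b) The function $G(\lambda)-\lambda G'(\lambda)$ is nonnegative and nondecreasing.*

*(c) For no $r>\beta/q$ is $G(\lambda)=O(\lambda^r)$.*

*(d) If $\mathcal I(f)<M<\infty$, then for all small $\mu$ and all $\lambda\le\lambda_0$,*
$$G(\mu)\le M\{G(\lambda)-\lambda G'(\lambda)+(\mu/\lambda)^a\mu G'(\mu)\}.\tag{11}$$

**Proof of Lemma 5**

Fix a small $\tau_0$ and let $\lambda_0=\mu_+(\tau_0)$. For $\tau<\tau'$, adding the two minimizing inequalities gives $\mu_+(\tau)\le\mu_-(\tau')$, and (10) excludes equality. Limits of minimizers are minimizers, so the intervals $[\mu_-(\tau),\mu_+(\tau)]$, $\tau\le\tau_0$, partition $(0,\lambda_0]$. Let $\tau(\lambda)$ be the index of the interval that contains $\lambda$. This function is nondecreasing and onto $(0,\tau_0]$, hence continuous.

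Write $v(\lambda)=\alpha v(\mu_-)+(1-\alpha)v(\mu_+)$, where $\mu_\pm$ are the endpoints of that interval and $\alpha\in[0,1]$. Define
$$G(\lambda)=\alpha K(\mu_-)+(1-\alpha)K(\mu_+)=L^*\{\tau(\lambda)\}-\tau(\lambda)v(\lambda).$$
The second expression shows that $G\le K$. The first shows that $G(\lambda)+\tau'v(\lambda)\ge L^*(\tau')$ for every $\tau'$. Thus $G$ is a maximum of affine functions of $v$, with the continuous subgradient $-\tau(\lambda)$. This proves (a).

On each interval, $G-\lambda G'=L^*(\tau)-(1+a)\tau v$ is affine in $v$, and by (10) it equals $B$ at the endpoints. Hence $G-\lambda G'=\alpha B(\mu_-)+(1-\alpha)B(\mu_+)$. This proves (b). It also gives, for every $\tau'$,
$$G(\lambda)-\lambda G'(\lambda)+\tau'\lambda^{-a}=\alpha R_{\tau'}(\mu_-)+(1-\alpha)R_{\tau'}(\mu_+)\ge R^*(\tau').$$
Take $\tau'=\tau(\mu)$. For small $\mu$, Lemma 4 gives $G(\mu)\le K\{\mu_+(\tau')\}\le MR^*(\tau')$, which proves (d).

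If $G=O(\lambda^r)$, then $L^*(\tau)\le\inf(G+\tau v)=O(\tau^{r/(r+a)})$. By (10), $\mu_+(\tau)\ge c\tau^{1/(r+a)}$, and so $K(c\tau^{1/(r+a)})=O(\tau^{r/(r+a)})$. Thus $K=O(\lambda^r)$, which forces $r\le\beta/q$. □

**Lemma 6** *Let $G$ be positive and nondecreasing near zero, with $G(\lambda)=O(\lambda^c)$ for some $c>0$, and let $b>0$. Suppose that every sequence $\mu\to0$ has a subsequence along which*
$$G(x\mu)/G(\mu)\to1-t+tx^b\quad\text{for all }x>0,$$
*with some $t\in[0,1]$. Then $G$ varies regularly at zero with index $b$.*

**Proof of Lemma 6**

Put $\chi(\mu)=\{1-G(\mu/2)/G(\mu)\}/(1-2^{-b})$. Along a subsequence as in the statement, $\chi(\mu)\to t$ and
$$\chi(\mu/2)\to\vartheta(t)=\frac{2^{-b}t}{1-t+2^{-b}t}.$$
The function $\vartheta$ is increasing, and $\vartheta(t)<t$ on $(0,1)$.

Suppose that $\liminf_{\mu\to0}\chi(\mu)<t_0<1$. For all small $\mu$, $\chi(\mu)\le t_0$ implies $\chi(\mu/2)\le t_0$. So there is a $\mu_1$ for which $t_1=\limsup_j\chi(2^{-j}\mu_1)\le t_0$. Since $t_1\le\vartheta(t_1)$, it follows that $t_1=0$. Then $G(2^{-j-1}\mu_1)/G(2^{-j}\mu_1)\to1$, contrary to $G=O(\lambda^c)$. Hence $t=1$ for every subsequence. □

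The use of Mellin integrals and rescaled limits below is in the spirit of the Mercerian theorems in Bingham et al. (1987, Chapter 5).

**Proof of Theorem 1**

Suppose that $\mathcal I(f)<M<\infty$. Fix $x>0$, put $r_0=\beta/q$, and let $r=r_0+\alpha$ with $0<\alpha<r_0$. For a small fixed $\mu_0$, define
$$Z(\delta)=\int_\delta^{\mu_0}G(\mu)\mu^{-r-1}d\mu .$$
If $Z$ were bounded, monotonicity would give $G=O(\mu^r)$. So $Z(\delta)\to\infty$ as $\delta\to0$, by Lemma 5(c). On the other hand, $G\le K=O(\mu^{r_0-\alpha})$ gives $Z(\delta)=O(\delta^{-2\alpha})$. Consequently there is a sequence $\delta\to0$ along which
$$G(\delta)\delta^{-r}=-\delta Z'(\delta)\le3\alpha Z(\delta).$$

Set $\lambda=x\mu$ in (11), multiply by $\mu^{-r-1}$ and integrate over $[\delta,\mu_0]$, treating the derivative terms by parts. By Lemma 5(a, b), $G(y\delta)\le\max(1,y)G(\delta)$, which controls all contributions from the lower endpoint. The result is
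$$Z(\delta)\le M\{(1-r)x^r+rx^{-a}\}Z(\delta)+CG(\delta)\delta^{-r}+O(1),$$
where $C$ depends on $x$ and $M$ but not on $\alpha$. Divide by $Z(\delta)$, pass to the limit along the sequence, and let $\alpha\to0$. This gives $1\le M\{(1-r_0)x^{r_0}+r_0x^{-a}\}$ for every $x>0$. By (3), $M\ge\Phi_q(\beta)$. If $r_0=1$, no finite $M$ is possible.

Now let $K$ vary regularly. Its index is $r=\beta/q$, and concavity gives $\lambda K'/K\to r$. Let $\mu_n=\mu_+(\tau_n)$. By (10), locally uniformly in $x$,
$$\frac{L_{\tau_n}(x\mu_n)}{K(\mu_n)}\to x^r+\frac rax^{-a},\qquad\frac{R_{\tau_n}(x\mu_n)}{K(\mu_n)}\to(1-r)x^r+rx^{-a}.$$
Each criterion is the sum of an increasing and a decreasing function. Its near-minimizers therefore converge to the unique minimizer of the limit, provided that the limit diverges at $0$ and $\infty$.

By Lemma 3, $\hat\lambda_r/\mu_n\xrightarrow{P}1$ and $A_n(\hat\lambda_r)/K(\mu_n)\xrightarrow{P}1$. For $r<1$ the remaining claims follow from Lemma 3 and (3). For $r=1$ one has $R^*(\tau_n)=o\{K(\mu_n)\}=o(\tau_n\mu_n^{-a})$, so both ratios diverge. □

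**Proof of Theorem 2**

*(iv)⇔(v).* Karamata's theorem (Bingham et al., 1987, Theorem 1.7.4) states that, for $0<b<1$, a nondecreasing function $U$ on $[0,\infty)$ varies regularly at infinity with index $b$ if and only if $\int(t+u)^{-1}dU(u)$ does so with index $b-1$. For $U(t)=\sum_{\gamma_j\le t}\gamma_j\theta_j^2$ this transform is $K(1/t)$. Take $b=a$ and use (1).

*(iv)⇒(i)⇒(ii).* The first implication is part of Theorem 1. The second follows from (5) and Lemma 3.

*(ii)⇒(iv).* Here (11) holds for every $M>1$. For a sequence $\mu\to0$, put $F_\mu(x)=G(x\mu)/G(\mu)$. By Lemma 5, $0\le xF_\mu'\le F_\mu$, and both $x^{1+a}F_\mu'$ and $F_\mu-xF_\mu'$ are nondecreasing. Hence $F_\mu$ and $F_\mu'$ are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,\infty)$. A subsequence converges locally in $C^1$ to a function $F\ge0$ with $F(1)=1$ and with $F'\ge0$ locally Lipschitz. By (11),
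$$F(y)\le F(x)-xF'(x)+(y/x)^ayF'(y)\qquad\text{for all }x,y>0.$$
Equality holds at $x=y$, so the derivative of the right side in $x$ vanishes there whenever it exists. Thus $yF''(y)+aF'(y)=0$ almost everywhere, and $F(x)=1-t+tx^{1-a}$ with $t\in[0,1]$.

By Lemma 6, $G$ varies regularly with index $1-a$. Hence $t=1$ always, $\lambda G'/G\to1-a$, and $\tau(\lambda)$ varies regularly with index one. Since $\tau(\lambda)$ is constant on each interval $[\mu_-,\mu_+]$, it follows that $\mu_+/\mu_-\to1$. On such an interval,
$$G(\lambda)\le K(\lambda)\le G(\mu_+)\le(\mu_+/\mu_-)G(\lambda).$$
Therefore $K\sim G$, which proves (iv).

*(iv)⇒(iii).* Let $\mu=\mu_+(\tau_n)$, $K_*=K(\mu)$, $u_j=\mu\eta_j$ and $b_j=\phi_j^t\mathbf f$. Let $\Xi_n$ be the measure on $[0,\infty]$ with mass $b_j^2u_j/\{(1+u_j)nK_*\}$ at $u_j$ and mass $|(I-P_N)\mathbf f|^2/(nK_*)$ at infinity. By Lemma 1, for all $x>0$,
$$\int\frac{x(1+u)}{1+xu}\,d\Xi_n(u)=\frac{K_n(x\mu)}{K_*}\to x^{1-a}=\frac{\sin\pi a}\pi\int_0^\infty\frac{xu^{a-1}}{1+xu}\,du .$$
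These transforms determine a finite measure on $[0,\infty]$, because expansion in powers of $1-1/x$ yields all moments of $1/(1+u)$. So $\Xi_n$ converges weakly to the measure with density $\pi^{-1}\sin(\pi a)u^{a-1}/(1+u)$. Together with (6) and $\tau_n\mu^{-a}\sim(1-a)K_*$, this gives, for $0<z<z'<\infty$,
$$\sum_{z<u_j\le z'}\frac{b_j^2}{nK_*}\to\frac{\sin\pi a}\pi\int_z^{z'}u^{a-2}du,\qquad\sum_{z<u_j\le z'}\frac{\sigma^2}{nK_*}\to\frac{\sin\pi a}\pi\int_z^{z'}u^{a-1}du .$$

Take a finite equidistant grid $\{z_l\}$ in $(0,\infty)$. Let $p_l$ be the first sum over $(z_l,z_{l+1}]$ and $p_l'$ the second sum over $(z_{l-1},z_l]$. For $H\in\mathcal H$ there are $y_l\in[0,1]$ such that $h_j\ge y_l$ when $u_j\le z_l$, and $h_j\le y_l$ otherwise. Hence
$$\frac{R_n(H)}{K_*}\ge\sum_l\{(1-y_l)^2p_l+y_l^2p_l'\}\ge\sum_l\frac{p_lp_l'}{p_l+p_l'} .$$
Let $n\to\infty$, then refine and extend the grid. The right side tends to $\pi^{-1}\sin(\pi a)\int_0^\infty u^{a-1}(1+u)^{-1}du=1$. By Lemma 2, $\inf_{\mathcal H}A_n\ge\{1-o_p(1)\}K_*$. By (2), $K_*\ge R^*(\tau_n)$. Since $S_\lambda\in\mathcal H$, Lemma 3 gives (iii).

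*(iii)⇒(iv).* By Lemmas 2 and 3, every deterministic sequence $H_n\in\mathcal H$ satisfies
$$R_n(H_n)\ge\{1-o(1)\}R^*(\tau_n).\tag{12}$$
Let $\tau\to0$, let $\lambda=\lambda_\tau$ minimize $R_\tau$, write $R^*=R^*(\tau)$, and choose $n$ with $\tau_n\sim\tau$. Pass to a subsequence along which $\tau\lambda^{-a}/\{(1-a)R^*\}\to t\ge0$. Fix $x\ne1$. By (4), (5) and Lemma 1, both $\lambda$ and $x\lambda$ eventually lie in $\Lambda_n$, and $R_n(\lambda)\sim R^*$.

The eigenvalues of $S_{x\lambda}$ arise from those of $S_\lambda$ through the map $s\mapsto s/\{s+x(1-s)\}$, which is smooth on $[0,1]$ and fixes both endpoints. Hence $H=S_\lambda+y(S_{x\lambda}-S_\lambda)$ belongs to $\mathcal H$ for all $y$ in a neighbourhood of zero that depends only on $x$. Its risk is $R_n(\lambda)+2y\Gamma_n+y^2O(R^*)$, where
$$\Gamma_n=n^{-1}\{\mathbf f^t(I-S_\lambda)(I-S_{x\lambda})\mathbf f+\sigma^2\operatorname{tr}(S_\lambda S_{x\lambda})\}-R_n(\lambda).$$
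Since $y$ may take either sign, (12) forces $\Gamma_n=o(R^*)$. Partial fractions give
$$\langle f-g_\lambda,f-g_{x\lambda}\rangle=\frac{xK(\lambda)-K(x\lambda)}{x-1},\qquad S_\lambda S_{x\lambda}=\frac{xS_{x\lambda}-S_\lambda}{x-1}.$$
With (6) and (7), the relation $\Gamma_n=o(R^*)$ becomes
$$\Psi(x):=\{K(x\lambda)-xK(\lambda)\}/R^*\to1-x+t(x^{1-a}-1).$$
The functions $\Psi$ are concave, so their derivatives converge as well. Therefore
$$B(x\lambda)/R^*=\Psi(x)-x\Psi'(x)\to1-t+tax^{1-a},\tag{13}$$
locally uniformly in $x$. In particular, $t\le1$.

It is shown next that
$$R^*(y\tau)/R^*(\tau)\to1-t+ty^{1-a}\qquad\text{for all }y>0.\tag{14}$$
By (13), $R_{y\tau}(x\lambda)/R^*\to1-t+t\{ax^{1-a}+(1-a)yx^{-a}\}$. If $t>0$, the infima over $x$ converge, as in the proof of Theorem 1. The limiting minimum is at $x=y$, which gives (14).

If $t=0$, the choice $x=1$ and monotonicity of $R^*$ give (14) for $y\ge1$. For $y<1$, apply the preceding argument to any subsequence of $y\tau$ that has a limit $t'$ in place of $t$. If $t'>0$, then (14) for that subsequence would give $\lim R^*(2\tau)/R^*(\tau)>1$, a contradiction. So $t'=0$, and $R^*(\tau)/R^*(y\tau)\to1$. This proves (14).

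By Lemma 6, $R^*$ varies regularly with index $1-a$, and $t=1$ always. Thus $\lambda_\tau^{-a}\sim(1-a)R^*(\tau)/\tau$, so that $\lambda_{\tau/2}/\lambda_\tau\to1/2$. Every small $\lambda$ is therefore within a bounded factor of some $\lambda_\tau$, and (13) shows that $B$ varies regularly with index $1-a$. Finally, $K(\lambda)=\lambda\int_\lambda^\infty B(y)y^{-2}dy\sim B(\lambda)/a$ by Karamata's integration theorem (Bingham et al., 1987, Theorem 1.5.11). □

**Proof of Theorem 3**

For each $\lambda$, $K(\lambda)^{1/2}$ is a seminorm in $f$, and it is $O(\lambda^{1/2})$ on $W^q$. Summands in $W^q$ can thus be ignored in (a) and (c).

(a) Up to such a summand, $f$ is a sum over $m\le l\le q$ of functions $f_l=\sum_id_{il}(x-t_i)_+^{l-1}/(l-1)!$ with $t_i\in(0,1)$. The $K$-functional of $f_l$ is the minimum of $\int\{\rho e^2+\lambda(e^{(q)})^2\}$ over functions $e$ that are piecewise in $W^q$ and have the same jumps as $f_l$ in all derivatives of order below $q$. Here $e^{(q)}$ is taken piecewise.

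Put $h=\lambda^a$ and $e(t_i+hy)=h^{l-1}E_i(y)$. A fixed neighbourhood of $t_i$ contributes $h^{2l-1}\int\{\rho(t_i+hy)E_i^2+(E_i^{(q)})^2\}dy$, over an interval that expands to $\mathbb R$. After division by $h^{2l-1}$, the minimum converges to the sum of the corresponding minima on $\mathbb R$ with weights $\rho(t_i)$. Indeed, compactly supported $E_i$ give the upper bound, and weak lower semicontinuity on bounded intervals gives the lower bound. By Plancherel's theorem the limit is
$$\sum_i\frac{d_{il}^2}{2\pi}\int_{\mathbb R}\frac{\rho(t_i)\,\omega^{2(q-l)}}{\rho(t_i)+\omega^{2q}}\,d\omega .$$
It is finite for every $l$ and positive for $l=m$. So $f_m$ dominates, and (a) follows.

(b) For $j>q$, the identity $\gamma_j\langle\psi_j,g\rangle=J(\psi_j,g)$, $g\in W^q$, gives $\langle\psi_j,(\cdot-t)_+^{q-1}\rangle/(q-1)!=\psi_j^{(q)}(t)/\gamma_j$. Thus $\gamma_j^{1/2}\theta_j=\int\gamma_j^{-1/2}\psi_j^{(q)}dW$. The integrands are orthonormal in $L^2[0,1]$, so these variables are independent and standard normal. The strong law of large numbers gives (v).

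(c) The quantity $\Omega(h)^{1/2}$ is also a seminorm, and it is $O(h)$ on $W^q$. After multiplication by a smooth cut-off, $f$ may therefore be assumed to have compact support in $(0,1)$. Let $\hat f$ be its Fourier transform. Its $K$-functional on the line is
$$K_{\mathbb R}(\lambda)=\frac1{2\pi}\int|\hat f(\omega)|^2\frac{\lambda\omega^{2q}}{1+\lambda\omega^{2q}}\,d\omega .$$
The minimizer is the convolution of $f$ with an exponentially decaying kernel of bandwidth $\lambda^a$. It satisfies the Euler equation on $[0,1]$ up to boundary terms of size $O\{\exp(-c\lambda^{-a})\}$. The trace inequality for $W^q$ then gives $K=K_{\mathbb R}+O\{\exp(-c\lambda^{-a})\}$.

Let $d\Xi=\omega^{2q-2}|\hat f(\omega)|^2d\omega$. By Karamata's theorem, (iv) holds if and only if $\int_{|\omega|\le T}\omega^2d\Xi$ varies regularly with index one. This is equivalent to $\Xi(|\omega|>T)$ being finite and regularly varying with index $-1$ (Bingham et al., 1987, Theorem 8.1.2). By Pitman (1968), that holds if and only if $\Xi$ is finite and $\int(1-\cos h\omega)\,d\Xi$ varies regularly at zero with index one. Finiteness of $\Xi$ means that $f\in W^{q-1}$, and for small $h$ the last integral equals $\pi\Omega(h)$. □

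## References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Birman, M. Sh. and Solomjak, M. Z. (1980). *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory*. American Mathematical Society.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.*, 22:835–866.

Kou, S. C. (2003). On the efficiency of selection criteria in spline regression. *Probab. Theory Relat. Fields*, 127:153–176.

Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. *J. R. Stat. Soc. Ser. B*, 75:725–741.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, 14:1101–1112.

Lukas, M. A. (1995). On the discrepancy principle and generalised maximum likelihood for regularisation. *Bull. Austral. Math. Soc.*, 52:399–424.

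Naslidnyk, M., Kanagawa, M., Karvonen, T., and Mahsereci, M. (2023). Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. arXiv:2307.07466.

Pitman, E. J. G. (1968). On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. *J. Austral. Math. Soc.*, 8:423–443.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press.

Serfling, R. J. (1970). Moment inequalities for the maximum cumulative sum. *Ann. Math. Statist.*, 41:1227–1234.

Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.*, 12:219–238.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.*, 9:2475–2527.

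Stein, M. L. (1990). A comparison of generalized cross validation and modified maximum likelihood for estimating the parameters of a stochastic process. *Ann. Statist.*, 18:1139–1157.

Szabó, B. T., van der Vaart, A. W., and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.*, 7:991–1018.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.*, 13:1378–1402.
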